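# Strongly Consistent and Efficient Divergence Estimation Based on Two-Sided Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We modify the partition estimator of the divergence $D(P\|Q)$ due to Wang, Kulkarni, and Verdú, so that each sample partitions the other and harmonic numbers replace logarithms. Whenever the divergence is finite, the new estimator converges almost surely, with no relation between the two sample sizes. For independent samples it needs no tuning, and its mean never exceeds the divergence. For comparable sample sizes and growing cells, its fluctuations are asymptotically normal with the efficient variance whenever $\chi^2(P\|Q)$ is finite, without any smoothness. Under a variation condition that covers all piecewise monotone likelihood ratios, one version is efficient whenever $\chi^2(P\|Q)$ is finite, and the untuned version attains the minimax rate under heavier tails.**

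***Index Terms*—Asymptotic efficiency, bias correction, data-dependent partition, divergence, minimax rate, strong consistency.**

## I. Introduction

Let $P\ll Q$ be probability measures with likelihood ratio $r=dP/dQ$. We consider the estimation of

$$D=D(P\|Q)=\int r\log r\,dQ$$

from i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$.

Wang, Kulkarni, and Verdú [1] cut the line into $T_m$ intervals holding $\ell_m$ of the $Y$'s each, and compute the divergence of the empirical measures on this partition. Their Theorem 1 asserts almost sure convergence as $n,m\to\infty$ if $D<\infty$ and $\ell_m,T_m\to\infty$. The two samples may be dependent. The proof, however, fixes the number of cells and takes iterated limits, and the unrestricted limit fails. Indeed, an occupied cell has empirical $P$-mass at least $1/n$ and empirical $Q$-mass at most $2/T_m$. The estimate is therefore at least $\log(T_m/(2n))$, even when $P=Q$.

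Silva and Narayanan [2] gave conditions on the partition under which a smoothed version is strongly consistent. Spacing and nearest neighbor estimators are analyzed in [3]–[6]. The benchmark for the squared error is

$$\sigma_{n,m}^2=\frac{\operatorname{Var}_P(\log r)}{n}+\frac{\operatorname{Var}_Q(r)}{m},\tag{1}$$

which is finite exactly when $\chi^2(P\|Q)=\operatorname{Var}_Q(r)$ is finite. Berrett and Samworth [7] showed that (1) is the local asymptotic minimax risk. They attained it in $\mathbb R^d$ for bounded densities of smoothness $\beta>d/2$ that satisfy tail conditions. Holzmann and Meister [8] require smoothness $\beta>d/2$ of $r$ alone, but assume a compact support and a ratio bounded away from $0$ and $\infty$. Stein and de Frutos [9] study rank approximations of $f$-divergences. Their normal limit around the true value assumes a known $Q$, a $C^2$ ratio, and a generator smoother than $x\log x$.

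This paper strengthens Theorem 1 of [1]. By the example above, the estimator has to be changed. We keep its cells, add the cells defined by the other sample, and prove the following.

- Strong consistency holds under the hypotheses of [1], in the unrestricted limit. For independent samples, $\ell_m$ may stay bounded (Theorem 1).
- For all sample sizes the bias is nonpositive, and its size is at most the quantization loss plus $2/n+2/m$ (Theorem 2).
- The fluctuations are asymptotically normal with variance (1) whenever (1) is finite and nonzero (Theorem 3).
- Under a variation condition that allows $r$ to jump, vanish, and be unbounded, we obtain the minimax rate $n^{-(1-1/\alpha)}$ when $\int r^\alpha dQ$ is bounded, $1<\alpha\le2$ (Theorem 4). We obtain efficiency whenever (1) is finite (Theorem 5).

Theorems 2–5 concern independent samples, and Theorems 3–5 assume $n\asymp m$. The normal limits are for a fixed pair $(P,Q)$. They do not replace [7], [8] for smooth densities in dimension four or more.

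Several ingredients are known. Counts of one sample in the spacings of another were studied by Holst and Rao [10]. Harmonic sums estimate logarithms without bias under inverse binomial sampling [11]. Choosing a local statistic to be unbiased under its limit law is the principle of [12], [13]. Maximal functions are used for entropy estimation in [14].

Section II defines the estimator and proves consistency. Section III treats its bias and fluctuations, Section IV gives the optimal rates, and Section V contains examples.

## II. Divergence Estimation Via Two-Sided Partitions

### A. Algorithm 1

Throughout, $P$ and $Q$ are atomless measures on $\mathbb R$ with $D<\infty$, and logarithms are natural. Other spaces are treated in Section V. Fix integers $1\le\ell_m<m/2$, and write

$$\ell=\ell_m,\qquad k=\ell_n,\qquad c=n/m .$$

Join the ends of the line to form a circle. Let $I_i$ be the arc from $Y_i$, excluded, to the $\ell$th following $Y$, included. Let $a_i$ be the number of $X$'s in $I_i$. Likewise, let $J_i$ run from $X_i$ to the $k$th following $X$, and let $b_i$ be the number of $Y$'s in $J_i$. The $I_i$ are the $\ell$-spacings of [1], taken in all their shifts.

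With $H_j=\sum_{i=1}^j1/i$, put

$$g_\ell(a)=a(H_{a+\ell-1}-H_\ell),\qquad h_k(b)=-k(H_{b+k-1}-H_{k-1}),$$

$$U_\ell(f)=\frac1{n\ell}\sum_{i=1}^mf(a_i),\qquad V=\frac1{nk}\sum_{i=1}^nh_k(b_i).$$

The estimate is

$$\hat D=-\log c+U_\ell(g_\ell)+V.\tag{2}$$

For $\ell_m\equiv1$ it depends only on the run lengths in the pooled circular order:

$$\hat D=\log\frac mn+\frac1n\Big[\sum_{X\text{-runs}}a(H_a-1)-\sum_{Y\text{-runs}}H_b\Big].\tag{3}$$

Write $\Delta f(a)=f(a+1)-f(a)$. Direct computation gives

$$\Delta g_\ell(a)=H_{a+\ell}-H_\ell+\frac a{a+\ell},\qquad \Delta^2g_\ell(a)=\frac{a+2\ell}{(a+\ell)(a+\ell+1)}\le\frac1{a+1},\tag{4}$$

$$\Delta h_k(b)=-\frac k{b+k},\qquad 0\le\Delta^2h_k(b)\le\frac k{(b+1)(b+2)}.\tag{5}$$

Call $f$ *admissible* for $\ell$ if $f(0)=f(1)=0$ and $0\le\Delta^2f\le\Delta^2g_\ell$.

To explain (2), let $\Gamma_\ell$ be a gamma variable of shape $\ell$ and scale one. Let $K_\ell(x)$ be conditionally Poisson with mean $x\Gamma_\ell$. Define

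$$\bar U_\ell(f)=\frac1{c\ell}\int Ef(K_\ell(cr))\,dQ,\qquad \bar V=\frac1k\int Eh_k\big(K_k(1/(cr))\big)\,dP .$$

*Lemma 1:* We have $Eg_\ell(K_\ell(x))=\ell x\log(1+x)$ and $Eh_\ell(K_\ell(x))=-\ell\log(1+x)$. Consequently,

$$D=-\log c+\bar U_\ell(g_\ell)+\bar V.\tag{6}$$

*Proof:* The probability that $K_\ell(x)=a$ is $\binom{a+\ell-1}{a}x^a(1+x)^{-a-\ell}$. Differentiating the total mass in the real parameter $\ell$ gives $E[H_{K_\ell+\ell-1}-H_{\ell-1}]=\log(1+x)$. The identity $E[K_\ell f(K_\ell-1)]=\ell x\,Ef(K_{\ell+1})$ then gives the formula for $g_\ell$. Finally, integrate $\log(cr)=\log(1+cr)-\log(1+1/(cr))$ against $P$. □

### B. Convergence Analysis

*Theorem 1:* Let $\ell_m/m\to0$. Assume that the two i.i.d. sequences are independent of each other, or that $\ell_m\to\infty$. Then, almost surely,

$$\lim_{N\to\infty}\ \sup_{n,m\ge N}|\hat D-D|=0 .$$

The proof treats typical and extreme cells separately. We first collect some properties of the cells.

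*Lemma 2:* The following hold, as do their counterparts for the $J_i$, with $1/r$ in place of $r$.

(a) Every point lies in exactly $\ell$ cells $I_i$. The cells can be divided into at most $2\ell$ families of disjoint arcs.

(b) The mass $t=Q(I_1)$ is Beta$(\ell,m-\ell)$ and is independent of $Y_1$. For any measure $\mu$, $E[\mu(I_1)\mid t]=t\mu(\mathbb R)$. If $Z\sim\Gamma_m/m$ is independent of the data, then $mtZ\sim\Gamma_\ell$. In particular, each positive moment of $mt/\ell$ is bounded.

(c) For $Q$-almost every $z$, $P(I)/Q(I)\to r(z)$ along arcs with endpoint $z$ and $0<Q(I)\to0$.

(d) Let $A_s$ and $B_s$ count the $X$'s in the $s$ gaps of the $Y$-sample to the left and right of $Y_1$. If $f(0)=0$, deleting $Y_1$ while keeping $\ell$ fixed decreases $\sum_if(a_i)$ by

$$\sum_{s=1}^{\ell}\ \sum_{B_{\ell-s}\le u<B_{\ell-s+1}}\big[\Delta f(u)-\Delta f(u+A_s)\big].\tag{7}$$

*Proof:* For (a), sort the cells by starting point. Group the first $m-\ell$ by their index modulo $\ell$, and take the others singly.

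The distribution function of $Q$ maps the $Y$'s to uniform points on a circle. Then (b) follows from rotation invariance and the beta–gamma identity. Part (c) is Lebesgue's differentiation theorem for measures, which allows a singular part and so covers the counterpart too.

In (d), the cells with counts $A_s+B_{\ell-s}$, $0\le s\le\ell$, are replaced by cells with counts $A_s+B_{\ell-s+1}$, $1\le s\le\ell$. Subtracting gives (7). □

Dependence between the samples is handled by the following result, in which $P_n$ is the empirical measure.

*Proposition 1 (Lugosi and Nobel [15]):* If $s_n=o(n)$, then $\sup_\pi\sum_{I\in\pi}|P_n(I)-P(I)|\to0$ a.s. The supremum is over partitions of $\mathbb R$ into at most $s_n$ intervals.

With $X\sim P$ and $Y\sim Q$, set $R=K_\ell(cr(Y))/(c\ell)$ and $R^*=(c/k)K_k(1/(cr(X)))$. Define

$$e(x)=\frac1m\sum_i\Big(\frac{a_i}{c\ell}\wedge x\Big)-E(R\wedge x),\qquad e^*(x)=\frac1n\sum_i\Big(\frac{cb_i}k\wedge x\Big)-E(R^*\wedge x).$$

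Both functions are 1-Lipschitz and bounded in absolute value by $x\wedge1$.

*Lemma 3:* Under the hypotheses of Theorem 1, fix $\epsilon,L>0$. Almost surely, as $n,m\to\infty$, we have $\sup_{x\le L}|e(x)|\to0$ over $c\ge\epsilon$, and $\sup_{x\le L}|e^*(x)|\to0$ over $c\le1/\epsilon$.

*Proof:* The two claims have the same proof, and it suffices to fix $x$. Suppose first that the samples are independent.

Take $Z$ as in Lemma 2(b). Let $N$ be conditionally Poisson with mean $nZ$, independently of the data, so that

$$EN=n,\qquad\operatorname{Var}N=n+n^2/m.\tag{8}$$

The number $a'$ of $X_1,\dots,X_N$ in $I_1$ is conditionally Poisson with mean $nZP(I_1)$. Also $E|a_1-a'|/(c\ell)=E|N-n|/n\to0$. A conditionally Poisson variable with mean $nZt\,r(Y_1)$ has the law of $c\ell R$. Coupling it with $a'$ gives

$$|Ee(x)|\le o(1)+E\Big[x\wedge\frac{mtZ}{\ell}\Big|\frac{P(I_1)}t-r(Y_1)\Big|\Big],$$

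which tends to zero by Lemma 2(c).

Moving one $X$ changes $e(x)$ by at most $1/n$. For the concave increasing function $f(a)=(a/(c\ell))\wedge x$, the quantity (7) lies in $[0,x]$. So moving one $Y$ changes $e(x)$ by at most $x/m$. The bounded differences inequality [16] yields

$$\Pr\{|e(x)-Ee(x)|>\delta\}\le2\exp\Big(-\frac{2\delta^2}{1/n+x^2/m}\Big).$$

This is summable over the pairs with $\epsilon m\le n\le m^4$, which settles that range.

Now let $n\ge m^4$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a.s. $|P_n(I)-P(I)|\le n^{-1/3}$ for all arcs and all large $n$. Hence $a_i/(c\ell)$ is within $m^{-1/3}$ of $mP(I_i)/\ell$. Also $E|R-r(Y)\Gamma_\ell/\ell|\le(c\ell)^{-1/2}$. Thus $e(x)$ is within $o(1)$ of its value at $n=m^4$.

Finally, let the samples be dependent and $\ell_m\to\infty$. Each family in Lemma 2(a) has at most $m/\ell$ arcs, and $\max_{m\le n/\epsilon}m/\ell_m=o(n)$. Proposition 1 gives

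$$\frac1m\sum_i\Big|\frac{a_i}{c\ell}-\frac{mP(I_i)}\ell\Big|=\frac1\ell\sum_i|P_n(I_i)-P(I_i)|\to0\quad\text{a.s.}$$

The same holds for a copy of the $X$-sequence that is independent of the $Y$'s. Substituting this copy therefore changes $e(x)$ by $o(1)$. □

The extreme cells are measured by

$$\tau_1(L)=\frac1{n\ell}\sum_{i:a_i\ge2}(a_i-1)\log^+\frac{a_i-1}{c\ell L},\qquad \tau_2(L)=\frac1n\sum_i\log^+\frac{k}{cL(b_i+1)}.$$

We bound these by quantities that each involve only one sample. This is why no relation between $n$ and $m$ is needed.

*Lemma 4:* Under any dependence between the samples, $\lim_{L\to\infty}\limsup_{n,m\to\infty}(\tau_1(L)+\tau_2(L))=0$ a.s.

*Proof:* We may take $Q$ uniform on the circle. Let $\tilde P$ spread mass $1/n$ uniformly over each gap of the $X$-sample. Let $\tilde Q$ spread mass $1/m$ uniformly over each gap of the $Y$-sample. Denote their densities by $\tilde p,\tilde q$. Then

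$$n\tilde P(I_i)\ge a_i-1,\quad m\tilde Q(I_i)=\ell,\quad n\tilde P(J_i)=k,\quad m\tilde Q(J_i)\le b_i+1.$$

Apply Jensen's inequality to $x\log^+(x/L)$ on each cell, and sum using Lemma 2(a). Each of $\tau_1(L),\tau_2(L)$ is then at most

$$\int\tilde p\log^+\frac{\tilde p}{L\tilde q}\le\int\tilde p\log^+\frac{\tilde p^{\,2}}{\sqrt L}+\frac1{\sqrt L}\int\frac1{\tilde q}.\tag{9}$$

Here we used $\log^+y\le y$ with $y=1/(\tilde p\tilde q\sqrt L)$.

Let $r^\sharp$ be the uncentered Hardy–Littlewood maximal function of $r$. It is integrable because $r\log^+r$ is. Since $r\log^+r^\sharp\le r\log^+r+r^\sharp$, we get $\int\log^+r^\sharp\,dP<\infty$.

Let $v_i/n$ be the $P$-mass of the gap following $X_i$, and $v_i'/m$ the $Q$-mass of the gap following $Y_i$. On the first of these, $\tilde p\le r^\sharp(X_i)/v_i$. For $L>1$, the right side of (9) is therefore at most

$$\frac2n\sum_i\log^+\frac{r^\sharp(X_i)}{L^{1/8}}+\frac{16}{\log L}\cdot\frac1n\sum_i(\log v_i)^2+\frac1{\sqrt L}\cdot\frac1m\sum_i(v_i')^2 .$$

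By the strong law, the first term has a limit, and this limit vanishes as $L\to\infty$. Up to order, the $v_i$ are distributed as i.i.d. exponential variables divided by their average, and so are the $v_i'$. Averages of i.i.d. variables of finite variance have summable deviation probabilities [17]. By Borel–Cantelli, the last two averages are a.s. bounded. □

*Proof of Theorem 1:* By (6), it is enough to show that $U_\ell(f)-\bar U_\ell(f)\to0$, uniformly over admissible $f$, and that $V-\bar V\to0$.

*Step 1: $U_\ell$ when $c\ge\epsilon$.* We have $f(a)=\sum_{j\ge1}\Delta^2f(j-1)(a-j)_+$. Both $ER$ and the average of the $a_i/(c\ell)$ equal one. Hence

$$-e(x)=\frac1m\sum_i\Big(\frac{a_i}{c\ell}-x\Big)_+-E(R-x)_+ .$$

With $x_j=j/(c\ell)$, (4) gives

$$|U_\ell(f)-\bar U_\ell(f)|\le\sum_{j\ge1}|e(x_j)|/j .$$

Let $L\ge\max(1,1/\epsilon)$. The terms with $x_j\le1/L$ contribute at most $1/L$. Those with $1/L<x_j\le L$ contribute at most $(1+2\log L)\sup_{x\le L}|e(x)|$, which tends to zero.

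For $y\ge1$ and $a\ge2$, we have $\sum_{j>y}(a-j)_+/j\le(a-1)\log^+(2(a-1)/y)$. Taking $y=c\ell L$ bounds the remaining terms by $\tau_1(L/2)+E[R\log(1+2R/L)]$. Given $r(Y)=r$, the variable $R$ has mean $r$ and second moment at most $2r^2+r/\epsilon$. Jensen's inequality under the size-biased law gives

$$E[R\log(1+2R/L)]\le\int\log\big(1+(4r+2/\epsilon)/L\big)\,dP .$$

Let $L\to\infty$ and apply Lemma 4.

*Step 2: $U_\ell$ when $c<\epsilon$.* For $a\ge1$, $0\le f(a)\le g_\ell(a)\le2(a-1)\log(1+(a-1)/\ell)$. Therefore

$$0\le U_\ell(f)\le2\log(1+\epsilon L)+2\tau_1(L),\qquad0\le\bar U_\ell(f)\le\int\log(1+\epsilon r)\,dP.$$

Take $L=\epsilon^{-1/2}$ and let $\epsilon\to0$. Together with Step 1, this proves the claim for $U_\ell$.

*Step 3: $V$.* Since $-b\le h_k(b)\le0$, both $V$ and $\bar V$ lie in $[-1/c,0]$. We may thus assume $c\le1/\epsilon$. We have $-h_k(b)=\sum_{j\ge1}\Delta^2h_k(j-1)(b\wedge j)$. With $x_j=cj/k$, (5) gives

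$$|V-\bar V|\le\sum_{j\ge1}\frac{|e^*(x_j)|}{x_j(j+1)} .$$

The terms with $x_j>L$ contribute at most $1/L$. Those with $1/L<x_j\le L$ contribute at most $L\sup_{x\le L}|e^*(x)|$, which tends to zero.

For the rest, use $\sum_{j\le y}(1-b/j)_+/(j+1)\le\log^+(2y/(b+1))$ with $y=k/(cL)$. Since $E[1/(\mathrm{Poi}(\lambda)+1)]\le1/\lambda$, these terms contribute at most

$$\tau_2(L/2)+E\log\Big(1+\frac{2k\,r(X)}{L\Gamma_k}\Big)\le\tau_2(L/2)+2\int\log\big(1+C\sqrt{r/L}\big)\,dP .$$

The last step uses $\log(1+z)\le2\log(1+\sqrt z)$, Jensen's inequality, and $\sup_kE\sqrt{k/\Gamma_k}<\infty$. Let $L\to\infty$. □

## III. Bias and Fluctuations

From now on the two samples are independent.

### A. A Finite-Sample Bias Bound

The divergence lost by merging an arc $I$ into one cell is

$$\Lambda(I)=\int_Ir\log r\,dQ-P(I)\log\frac{P(I)}{Q(I)}\ge0 .$$

The mean losses of the two systems of cells are

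$$\mathcal A_Y(\ell)=\frac m\ell E\Lambda(I_1),\qquad\mathcal A_X(k)=E\frac{\Lambda(J_1)}{P(J_1)} .$$

*Theorem 2:* For all $n,m,\ell,k$ as above,

$$0\le D-E\hat D\le\mathcal A_Y(\ell)+\mathcal A_X(k)+\frac2n+\frac2m .$$

The sampling bias, of order $T_m/n+T_m/m$ in [1, eq. (52)], no longer grows with the number of cells.

*Proof:* Let $f$ be admissible, and take $N$ as in (8). For $y\in[0,1]$ put $\phi(s)=Ef(\mathrm{Bin}(s,y))$. By (4),

$$0\le\Delta^2\phi(s)=y^2E\Delta^2f(\mathrm{Bin}(s,y))\le y/(s+1).$$

Summing twice gives $0\le\phi(s)-\phi(n)-(s-n)\Delta\phi(n-1)\le y(s-n)^2/n$.

For $y\ge0$ define $F(y)=Ef(\mathrm{Poi}(nZy))$. It equals $E\phi(N)$ when $y\le1$. Take $y=P(I_1)$, whose mean is $\ell/m$. By (8),

$$0\le\frac1{c\ell}EF(P(I_1))-EU_\ell(f)\le\frac1n+\frac1m.\tag{10}$$

By Lemma 2(b),

$$\bar U_\ell(f)-\frac1{c\ell}EF(P(I_1))=\frac1{c\ell}E\Big[\frac1t\int_{I_1}F(tr)\,dQ-F(P(I_1))\Big].\tag{11}$$

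The bracket is a Jensen gap. By (4), $0\le F''(y)\le n/y$. So the bracket lies between zero and the corresponding gap for $ny\log y$, which is $n\Lambda(I_1)$. Hence

$$0\le\bar U_\ell(f)-EU_\ell(f)\le\mathcal A_Y(\ell)+\frac1n+\frac1m.\tag{12}$$

For $V$, exchange the samples. Now $Z\sim\Gamma_n/n$, $N\sim\mathrm{Poi}(mZ)$, $t=P(J_1)$, $\phi(s)=Eh_k(\mathrm{Bin}(s,y))$, and $F(y)=Eh_k(\mathrm{Poi}(mZy))$. By (5), $\phi$ is convex and $\phi(s)+kH_s$ is concave. Thus

$$0\le\frac1kEF(Q(J_1))-EV\le H_m-EH_N\le\frac1m+\frac1n .$$

The last step uses $H_m\le\log m+\gamma+1/m$, $EH_{\mathrm{Poi}(\lambda)}\ge\log\lambda+\gamma$, and $E\log Z\ge-1/n$, where $\gamma$ is Euler's constant. Next,

$$\bar V-\frac1kEF(Q(J_1))=\frac1kE\Big[\frac1t\int_{J_1}F(t/r)\,dP-F(Q(J_1))\Big].$$

The $P$-average of $t/r$ over $J_1$ is at most $Q(J_1)$. By (5), $-k/y\le F'\le0$ and $0\le F''\le k/y^2$. So $F$ is convex and nonincreasing, while $F(y)+k\log y$ is concave and nondecreasing. Jensen's inequality for these two functions places the bracket in $[0,k\Lambda(J_1)/t]$. Add the bounds and use (6). □

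The nonnegativity of (10) and (11) used only convexity. Hence

$$E\varphi(a_1)\le E\varphi\big(K_\ell(cr(Y))\big)\quad\text{for every convex }\varphi\ge0.\tag{13}$$

### B. Asymptotic Normality

In the rest of the paper, $c$ stays in a fixed compact subset of $(0,\infty)$, on which the constants $C$ may depend. Put

$$W=\frac1n\sum_i\big(\log r(X_i)-D\big)-\frac1m\sum_i\big(r(Y_i)-1\big).$$

Its variance is (1).

*Theorem 3:* (a) If $\int r^\alpha dQ\le M$ with $1<\alpha\le2$, then for all cell sizes,

$$E|\hat D-E\hat D|\le C(\alpha,M)\,n^{-(1-1/\alpha)}.$$

(b) If $\int r^2dQ<\infty$, $\ell_m\to\infty$, and $\ell_m/m\to0$, then

$$nE(\hat D-E\hat D-W)^2\to0 .$$

In particular, if $P\ne Q$, then $(\hat D-E\hat D)/\sigma_{n,m}\Rightarrow N(0,1)$.

For a statistic $S$, let $\nabla_XS$ and $\nabla_YS$ be its decreases when $X_1$ or $Y_1$ is deleted, with $\ell$ and $k$ unchanged.

*Lemma 5:* Let $S$ be $\ell^{-1}\sum f(a_i)$ with $f$ admissible, or $k^{-1}\sum h_k(b_i)$. Under the assumption of (a), $E|\nabla_XS|^4$ and $E|\nabla_YS|^\alpha$ are at most $C(\alpha,M)$. For a fixed pair with $\int r^2dQ<\infty$, the variables $(\nabla_YS)^2$ are uniformly integrable over $n,m,\ell,k,f$.

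*Proof:* Write $K=K_\ell(cr(Y))$. Then $E[(K/\ell)^4\mid Y]\le C(1+r(Y))^4$. By (13), $E(a_1/\ell)^\alpha\le C$, and

$$E\big((a_1/\ell)^2-L\big)_+\le C\int\min\{(1+r)^2,(1+r)^4/L\}\,dQ .$$

If $\int r^2dQ<\infty$, the right side vanishes as $L\to\infty$.

Consider the first statistic. By (4) and (7),

$$|\nabla_YS|\le\frac1\ell\sum_{u<B_\ell}(H_{u+A_\ell}-H_u)\le\frac{A_\ell+B_\ell}\ell,$$

because $\sum_{u<s}(H_s-H_u)=s$. Both $A_\ell$ and $B_\ell$ have the law of $a_1$, which proves the claims on $\nabla_YS$.

Next, $\nabla_XS$ is the average of $\Delta f(a_i-1)$ over the $\ell$ cells containing $X_1$. By Jensen's inequality, (4), and exchangeability,

$$E|\nabla_XS|^4\le\frac1{c\ell}E\big[a_1(1+\log(1+a_1/\ell))^4\big]\le C.$$

For the second statistic, (5) and (7) give $|\nabla_YS|\le1$ and $|\nabla_XS|\le|h_k(b_1)|/k\le1+\log(1+b_1/k)$. It remains to note that $Eb_1/k=1/c$. □

*Proof of Theorem 3:* Let $S=\ell^{-1}\sum g_\ell(a_i)+k^{-1}\sum h_k(b_i)=n(\hat D+\log c)$.

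(a) Reveal the observations one at a time. Each martingale difference $d_i$ of $S$ has $L^\alpha$ norm at most twice that of $\nabla_XS$ or $\nabla_YS$. The von Bahr–Esseen inequality [18], $E|\sum d_i|^\alpha\le2\sum E|d_i|^\alpha$, and Lemma 5 give the result.

(b) Condition on the deleted observation being a point $z$ as in Lemma 2(c), and put $\rho=cr(z)$. Since $P\ll Q$, this covers both $X_1$ and $Y_1$.

Let $s\to\infty$ with $s=o(m)$. The arc from $z$ to the $s$th $Y$ on either side has $Q$-mass $(1+o_P(1))s/m$. By Chebyshev's inequality it contains $s(\rho+o_P(1))$ of the $X$'s. By monotonicity, these counts equal $s\rho+o_P(\ell)$ uniformly over $s\le\ell$.

Inverting the relation, the number of $Y$'s between $z$ and the $s$th $X$ is $s/\rho+o_P(k)$, uniformly over $s\le k$, if $r(z)>0$. If $r(z)=0$, the smallest $b_i/k$ among cells containing $z$ tends to infinity in probability.

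Let $\Phi(x)=x\log(1+x)$ and $\Psi(x)=-\log(1+x)$. By (4), $\Delta g_\ell(a)=\Phi'(a/\ell)+O(1/\ell)$. By (5), $\Delta h_k(b)=\Psi'(b/k)$. In (7), $u+A_s=\ell\rho+o_P(\ell)$ uniformly, and similarly for the $J_i$. With $\Psi'(\infty)=0$, we obtain

$$\nabla_YS=\Phi(\rho)-\rho\Phi'(\rho)+\Psi'(1/\rho)+o_P(1)=-\rho+o_P(1),$$

$$\nabla_XS=\Phi'(\rho)+\Psi(1/\rho)-\Psi'(1/\rho)/\rho+o_P(1)=1+\log\rho+o_P(1).\tag{14}$$

We have $r\in L^2(Q)$ and $\log r\in L^2(P)$. By Lemma 5, both remainders therefore tend to zero in $L^2$ unconditionally.

Set $S'=S-\sum_i(1+\log(cr(X_i)))+\sum_icr(Y_i)$. The Efron–Stein inequality [16] gives

$$\operatorname{Var}S'\le nE(\nabla_XS')^2+mE(\nabla_YS')^2=o(n).$$

Since $S'-ES'=n(\hat D-E\hat D-W)$, this proves the first assertion. The central limit theorem for $W$ gives the second. □

The proof also supplies a standard error. Compute the decrease of $S$ for each deleted observation, and center these numbers within each sample. Let $n^2\hat\sigma^2$ be the sum of their squares. By the $L^2$ form of (14), $\hat\sigma/\sigma_{n,m}\to1$ in probability when $P\neq Q$. Since $E\hat D\le D$, the usual normal *lower* confidence bound for $D$ is asymptotically valid for every pair with $0<\chi^2(P\|Q)<\infty$.

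## IV. Schemes With Optimal Convergence Speed

To center at $D$, we must bound the losses in Theorem 2. For $j\in\mathbb Z$, clip $\log r$ to the interval $[j-1,j+2]$. Let $o_j(I)\le3$ be the $Q$-essential oscillation of the clipped function on the arc $I$.

*Definition 1:* Let $2<p<4$. A pair $(P,Q)$ belongs to $\mathcal V(p,M)$ if $\sum_Io_j(I)^p\le M$ for every $j$ and every family of disjoint arcs.

If $r$ has $\kappa$ monotone pieces, each clipped function has total variation at most $6\kappa$ on the circle. The pair then belongs to $\mathcal V(3,54\kappa)$, whatever the range of $r$.

Write $\theta=2/p\in(1/2,1)$ and $\pi_j=\min\{e^{j+1},P(r>e^j)\}$.

### A. The Minimax Rate Without Tuning

*Theorem 4:* Let $1<\alpha\le2$, $\eta=1-1/\alpha$, and $M\ge162$. Let $\mathcal C$ consist of the pairs in $\mathcal V(p,M)$ with $\int r^\alpha dQ\le M$. Then the runs estimator (3) satisfies

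$$\sup_{\mathcal C}E|\hat D-D|\le Cn^{-\eta}.$$

For large $n$, every estimator has maximal risk at least $C^{-1}n^{-\eta}$ over $\mathcal C$.

*Lemma 6:* On $\mathcal V(p,M)$,

$$\mathcal A_Y(\ell)\le C\sum_j\min\big\{\pi_j,\ \pi_j^{1-\theta}(e^j\ell/m)^\theta\big\},\qquad\mathcal A_X(k)\le C(k/n)^\theta\sum_j\pi_j^{1-\theta}.$$

*Proof:* For an arc $I$ with $t=Q(I)>0$, let

$$\mu_I(x)=\min\Big\{\int_I(r-x)_+dQ,\ \int_I(x-r)_+dQ\Big\}.$$

For convex $F$, continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, Taylor's formula gives

$$\frac1t\int_IF(tr)\,dQ-F(P(I))=\int_0^\infty\mu_I(x)\,tF''(tx)\,dx.\tag{15}$$

In particular, $\Lambda(I)=\int\mu_I(x)\,dx/x$.

Let $\log x\in[j,j+1]$. Then $\mu_I(x)=0$ unless $x$ lies between the essential extremes of $r$ on $I$. Such values of $\log x$ form a set of length at most $o_j(I)$. For them, $(1-x/r)_+$ and $(1-r/x)_+$ are at most $o_j(I)$ almost everywhere on $I$. Hence

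$$\int_{e^j}^{e^{j+1}}\mu_I(x)\frac{dx}x\le o_j(I)^2w_j(I),\qquad w_j(I)=\min\{e^{j+1}Q(I),\,P(I\cap\{r>e^j\})\}.\tag{16}$$

By Lemma 2(a), $Eo_j(I_1)^p\le2M\ell/m$. For any random $\omega\ge0$, Hölder's inequality gives

$$E[o_j(I_1)^2\omega]\le(2M\ell/m)^\theta\big(E\omega^{1/(1-\theta)}\big)^{1-\theta}.\tag{17}$$

Take $\omega=(m/\ell)w_j(I_1)$. Then $\omega\le e^{j+1}mt/\ell$ and, by Lemma 2(b), $E[\omega\mid t]\le\pi_jmt/\ell$. So the last factor in (17) is at most $Ce^{j\theta}\pi_j^{1-\theta}$. Also $E[o_j^2\omega]\le9\pi_j$. Summing over $j$ bounds $\mathcal A_Y$.

For $\mathcal A_X$, use the counterpart of (17) with $\omega=w_j(J_1)/P(J_1)$. This satisfies $\omega\le1$ and $E\omega\le\pi_j$. □

*Proof of Theorem 4:* Markov's inequality gives $\pi_j\le Me^{-(\alpha-1)j}$. Thus $\sum\pi_j^{1-\theta}\le C$ and $\mathcal A_X(1)\le Cn^{-\theta}$. Since $\theta>\eta$,

$$\mathcal A_Y(1)\le Cm^{-\theta}\sum_{e^{\alpha j}\le m}e^{\alpha(\theta-\eta)j}+C\sum_{e^{\alpha j}>m}e^{-(\alpha-1)j}\le Cm^{-\eta}.\tag{18}$$

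Theorems 2 and 3(a) now give the upper bound.

For the lower bound, use densities that are constant on $[0,1]$ and on $(1,2]$, and zero elsewhere. Let

$$P[0,1]=\tfrac12m^{-\eta},\qquad Q_\nu[0,1]=\frac\nu{4m},\quad\nu=1,2.$$

Both pairs have $\int r^\alpha dQ_\nu\le3$ and $\sum_Io_j(I)^p\le2\cdot3^p$, so they lie in $\mathcal C$. Their divergences differ by $\frac12m^{-\eta}\log2+O(1/m)$. The laws of the data are within total variation distance $1/4$. Le Cam's two-point bound completes the proof. □

### B. Algorithm 2: Two Cell Sizes

Theorem 3(b) needs growing cells, while (18) needs small cells where $r$ is large. We can have both by splitting $g_1(a)=\sum_{j\ge1}(a-j)_+/j$.

Take $\ell_m=\lceil\log m\rceil$ and $n,m\ge5$. Write $g_1=g^-+g^+$, where $g^-$ contains the terms with $j\le\ell$. With $\xi\sim\mathrm{Beta}(1,\ell-1)$, define

$$(\Pi f)(a)=\ell\,Ef(\mathrm{Bin}(a,\xi)).$$

The second estimate is

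$$\hat D^\star=-\log c+U_\ell(\Pi g^-)+U_1(g^+)+V,$$

where $U_1$ uses the single gaps of the $Y$-sample.

*Theorem 5:* If $(P,Q)\in\mathcal V(p,M)$ for some $p,M$, and $\chi^2(P\|Q)<\infty$, then

$$nE(\hat D^\star-D-W)^2\to0 .$$

Hence, if $P\ne Q$,

$$\frac{\hat D^\star-D}{\sigma_{n,m}}\Rightarrow N(0,1),\qquad\frac{E(\hat D^\star-D)^2}{\sigma_{n,m}^2}\to1 .$$

*Proof:* The operator $\Pi$ preserves convexity. Since $\xi\Gamma_\ell\sim\Gamma_1$, we have $E\Pi f(K_\ell(x))=\ell Ef(K_1(x))$. A function $f$ is determined by $(1+x)^\ell Ef(K_\ell(x))$, which is a power series in $x/(1+x)$. Lemma 1 therefore gives $\Pi g_1=g_\ell$ and $\Pi h_1=h_\ell$.

It follows that $\Pi g^\pm$ are admissible for $\ell$, that $g^+$ is admissible for $1$, and that

$$\bar U_\ell(\Pi g^-)+\bar U_1(g^+)=\bar U_\ell(g_\ell).$$

*Bias.* By the proof of Theorem 2 and Lemma 6, $\bar V-EV=O((k/n)^\theta)=o(n^{-1/2})$.

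Since $\int r^2dQ<\infty$, we have $\pi_j=o(e^{-j})$ as $j\to\infty$. The computation (18) with $\alpha=2$ then gives $\mathcal A_Y(1)=o(m^{-1/2})$. By (12), $\bar U_1(g^+)-EU_1(g^+)=o(n^{-1/2})$.

It remains to treat $f=\Pi g^-$. The function $(\ell+1)h_1-g^-$ is convex, so $\Delta^2f\le(\ell+1)\Delta^2h_\ell$. The function $F$ in (11) thus satisfies $F''(y)\le\min\{n/y,\,2\ell^2/y^2\}$. By (15) and (16), the quantity (11) is at most

$$\sum_jE[o_j(I_1)^2\omega_j],\qquad\omega_j=\frac m\ell\min\Big\{w_j(I_1),\frac{2e\ell^2}n\Big\}.$$

Here $\omega_j\le C\ell$ and $E\omega_j\le\pi_j$. By (17), the sum is $O((\ell^2/m)^\theta)=o(n^{-1/2})$. With (10), we conclude that $D-E\hat D^\star=o(n^{-1/2})$.

*Fluctuations.* We have $\hat D^\star-\hat D=U_1(g^+)-U_\ell(\Pi g^+)$. Consider the changes in $nU_1(g^+)$ and $nU_\ell(\Pi g^+)$ when $X_1$ or $Y_1$ is deleted. By Lemma 5, their squares are uniformly integrable.

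These changes also tend to zero in probability. For the first statistic, $g^+$ vanishes on $\{0,\dots,\ell\}$. The counts in the gaps next to $Y_1$ have mean $c$, and the count in the gap containing $X_1$ has mean $Ea_1^2/c\le C$ by (13).

For the second statistic, the counts involved are $O_P(\ell)$. Since $\Delta g^+(u)\le u/\ell$,

$$0\le\Delta\Pi g^+(a)=\ell E[\xi\,\Delta g^+(\mathrm{Bin}(a,\xi))]\le aE\xi^2\le2a/\ell^2 .$$

Both of its changes are therefore $O_P(1/\ell)$.

The Efron–Stein inequality gives $\operatorname{Var}(\hat D^\star-\hat D)=o(1/n)$. Theorem 3(b) completes the proof. □

The tail condition cannot be weakened. Suppose $\int r^2dQ=\infty$, and let $\psi$ be $r\wedge L$, standardized under $Q$. Changing $Q$ to $(1+\psi/(2\sqrt m))Q$ moves the law of the data by less than $1/2$ in total variation. It changes $D$ by $-\int\psi\,dP/(2\sqrt m)+O(1/m)$. But $\int\psi\,dP\ge\operatorname{Var}_Q(r\wedge L)^{1/2}$, which is unbounded in $L$. The local asymptotic minimax risk at scale $n^{-1/2}$ is therefore infinite.

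## V. Examples

*Gaussian pairs.* Let $P=N(0,1)$ and $Q=N(\mu,s^2)$. The ratio has at most two monotone pieces, and $\int r^\alpha dQ<\infty$ exactly when $1-1/\alpha<s^2$. If $s^2>1/2$ and $P\neq Q$, Algorithm 2 is efficient, and $\hat D^\star\pm1.96\,\hat\sigma$ is an asymptotically exact 95% interval. If $s^2\le1/2$, the runs estimator has error $O(n^{-\eta})$ for every $\eta<s^2$, without knowledge of $s$.

*Multivariate data.* A Borel injection of a standard Borel space into $\mathbb R$ preserves atomlessness, the divergence, and the law of $r$. Theorems 1–3 therefore hold on every such space. On $[0,1]^d$ one may use a Borel right inverse of the Hilbert curve, which is Hölder of order $1/d$. If $\log r$ is Hölder of order $\beta\le1$, its composition with the curve has finite $(d/\beta)$-variation. Theorem 5 then applies when $\beta>d/4$, for any atomless $Q$. The value $d/4$ is the classical threshold for root-$n$ estimation of integral functionals [19].

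In summary, letting each sample partition the other gives the unrestricted strong consistency stated in [1]. The same construction gives a one-sided bias bound and, under a weak variation condition, optimal accuracy for unbounded likelihood ratios.
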